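\documentclass[11pt,reqno]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\sg}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\z}{\zeta}
\newcommand{\La}{\Lambda}
\newcommand{\acal}{\mathcal A}
\newcommand{\gcal}{\mathcal G}
\newcommand{\hcal}{\mathcal H}
\newcommand{\ucal}{\mathcal U}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\bC}{\mathbf C}
\newcommand{\bL}{\mathbf L}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{An Ablowitz--Segur tacnode process, and max--min formulas for the Tracy--Widom laws}
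\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liechty and Wang extended the $4\times4$ tacnode Riemann--Hilbert problem from the Hastings--McLeod solution to all solutions of the homogeneous Painlev\'e II equation. We find a probabilistic model for the solutions with Stokes multipliers $(\ka,0,-\ka)$, $\ka^2\le1$. Two independent Airy line ensembles face each other and may overlap, and their law is weighted by $(1-\ka^2)^D$, where the depth $D$ is the height of a mountain pass between them. The multi-time statistics of all curves together are given by a $2\times2$ matrix kernel built from the Liechty--Wang solutions. The depth also gives variational formulas. For each fixed $k$, the separation at which it reaches $k$ has the law of the $k$-th largest GUE edge eigenvalue, or of the $k$-th largest GOE edge eigenvalue if the two ensembles are mirror images. These are identities of one-dimensional marginals, and they have exact counterparts for finitely many Brownian bridges and Wishart matrices. They extend to all $k$ the identities of Johansson and of Nguyen and Remenik. In particular, the maximum of the sum of the two top curves of the parabolic Airy line ensemble has, up to scale, the GSE Tracy--Widom distribution.
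\end{abstract}

\section{Introduction and statement of results}

The homogeneous Painlev\'e II equation (PII)
\begin{equation}\label{PII}
q''(\sg)=\sg q(\sg)+2q(\sg)^3
\end{equation}
governs the tacnode process, which arises where two groups of nonintersecting Brownian paths touch \cite{DKZ,Joh13,FV}. The kernel of this process can be written in terms of a $4\times4$ Riemann--Hilbert problem (RHP) \cite{DKZ,DG,Del}, and only the Hastings--McLeod solution of \eqref{PII} occurs in it. Liechty and Wang \cite{LW} solved the underlying $4\times4$ Lax system by an integral transform of the Flaschka--Newell system. Their construction applies to every solution of \eqref{PII}, so it produces a whole family of tacnode RHPs. We ask whether the other members of this family also describe Brownian paths.

We show that they do for the solutions with
\begin{equation}\label{AS}
q(\sg)=q(\sg;\ka)\sim\ka\Ai(\sg)\quad\text{as }\sg\to+\infty,\qquad \ka^2\in(-\infty,1].
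\end{equation}
These are the real and the purely imaginary Ablowitz--Segur solutions \cite{AS}, together with the Hastings--McLeod solutions $\ka=\pm1$. The two groups of paths are now allowed to run through each other, and each unit of a suitably defined depth of overlap carries the weight $1-\ka^2$. The law of this depth can be computed exactly, and this yields variational formulas for the individual edge eigenvalues of the Gaussian ensembles.

\subsection{The two Lax systems for the Ablowitz--Segur solutions}

Let $\hcal=L^2(0,\infty)$, and let $\bC_\sg$ be the operator on $\hcal$ with kernel $\Ai(u+v+\sg)$. Its norm is less than $1$, and $\bC_\sg^2$ is the Airy kernel on $(\sg,\infty)$, shifted to $(0,\infty)$. Tracy and Widom \cite{TW} proved that
\begin{equation}\label{TW}
\begin{gathered}
q(\sg)=\ka\big[(1-\ka^2\bC_\sg^2)^{-1}\Ai(\cdot+\sg)\big](0),\\
F(\sg;\ka):=\det(1-\ka^2\bC_\sg^2)=\exp\Big(-\int_\sg^\infty(s-\sg)q(s)^2\,ds\Big).
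\end{gathered}
\end{equation}
By analyticity in $\ka$ these formulas hold throughout the range \eqref{AS}. In this range $q$ has no real poles and $F>0$.

Put
\[
\sJ=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \sZ=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \theta=\theta(\z;\sg)=\tfrac43\z^3+\sg\z .
\]
The Flaschka--Newell Lax pair \cite{FN} is the compatible system
\begin{subequations}\label{Lax}
\begin{align}
\partial_\z\psi&=\mathsf U(\z)\psi,\qquad \mathsf U(\z)=-i(4\z^2+\sg+2q^2)\sZ+4\z q\sJ+2iq'\sZ\sJ,\label{Laxa}\\
\partial_\sg\psi&=(-i\z\sZ+q\sJ)\psi.\label{Laxb}
\end{align}
\end{subequations}
Let $(\psi^{(1)},\psi^{(2)})$ be the fundamental solution of \eqref{Laxa} which equals $(I+O(\z^{-1}))e^{-i\theta\sZ}$ as $\z\to\infty$ with $|\arg\z|\le\pi/6$. In the convention of \cite{LW}, the Stokes multipliers of \eqref{AS} are $(t_1,t_2,t_3)=(\ka,0,-\ka)$, see \cite{FIKN}.

Throughout the paper we fix $a_1,a_2>0$ with $a_1+a_2=1$. These numbers measure the asymmetry of the two groups. Let $\Gamma_2=\{s+i(1+|s|/\sqrt3):s\in\R\}$, let $\Gamma_1$ be its complex conjugate, and orient both from left to right. Define a $2\times2$ matrix $N=(N_1,N_2)$ by
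\begin{equation}\label{N}
N_g(\tau,x;\sg)=\frac1\pi\int_{\Gamma_g}E_{\tau,x}(\z)\,\psi^{(g)}(\z;\sg)\,d\z,\qquad
E_{\tau,x}(\z)=e^{\frac{4i}3(a_2-a_1)\z^3-4\tau\z^2+2ix\z}.
\end{equation}
This is the transform of \cite{LW} with $r_g=a_g^{-1/2}$. Since $t_2=0$, the trivalent contours of their solutions $n^{(3)}$ and $n^{(0)}$ reduce to $\Gamma_1$ and $\Gamma_2$. Up to an explicit invertible matrix factor, the vectors $\binom{N_g}{\partial_xN_g}$, $g=1,2$, are these two solutions of the $4\times4$ system. They form the first two columns of the solution of the RHP in the sector around the positive imaginary axis \cite[Theorem 1.4]{LW}.

\subsection{The depth of an overlap}

An \emph{ensemble} is a finite or infinite sequence $A=(A_1\ge A_2\ge\cdots)$ of continuous functions on an interval $I$. Given two ensembles $A,B$ and $\sg\in\R$, we turn $A$ upside down and place it opposite to $B$ at separation $\sg$. The \emph{upper curves} and the \emph{lower curves} are
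\begin{equation}\label{XY}
Y_i=\tfrac\sg2-A_i,\qquad X_j=B_j-\tfrac\sg2 .
\end{equation}
The \emph{height} of a point $(\tau,x)\in I\times\R$ is
\begin{equation}\label{H}
H(\tau,x)=\#\{i:Y_i(\tau)<x\}+\#\{j:X_j(\tau)>x\}.
\end{equation}
It is large deep inside either group, and it vanishes in a gap between them. A \emph{$k$-crossing} is a continuous path in $I\times\R$ which starts strictly below $X_k$, ends strictly above $Y_k$, and on which $H\ge k$. The path may move both forwards and backwards in time. We define
\begin{equation}\label{Lambda}
\La_k(A,B)=\sup\{\sg:\text{there is a $k$-crossing}\},\qquad D_\sg(A,B)=\#\{k:\La_k(A,B)>\sg\},
\end{equation}
where $k$ is at most the number of curves in either ensemble. A $k$-crossing remains one when $k$ or $\sg$ is decreased, and also when $\sg$ is increased slightly. So the \emph{depth} $D_\sg$ is the largest $k$ for which a $k$-crossing exists, or $0$ if there is none. It is the height of the mountain pass between the two groups.

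The functional $\La_k$ is symmetric in $A$ and $B$, depends only on the first $k$ curves of each, and is nondecreasing in these curves. It is unchanged by a reparametrization of time, and
\[
\La_k(cA+c_1,cB+c_2)=c\La_k(A,B)+c_1+c_2\qquad(c>0,\ c_1,c_2\in\R).
\]
It follows that $\La_k$ is Lipschitz continuous in the uniform norm. The first two functionals are
\begin{equation}\label{L12}
\begin{aligned}
\La_1(A,B)&=\sup_\tau\big(A_1(\tau)+B_1(\tau)\big),\\
\La_2(A,B)&=\sup_{\tau,\tau'}\min\Big\{A_1(\tau)+B_2(\tau),\ \min_{[\tau\wedge\tau',\,\tau\vee\tau']}(A_1+B_1),\ A_2(\tau')+B_1(\tau')\Big\}.
\end{aligned}
\end{equation}
For the second formula, note that $\{H\ge2\}$ is the union of the open sets $\{x<X_2\}$, $\{Y_1<x<X_1\}$ and $\{x>Y_2\}$. A $2$-crossing exists exactly when one component of the middle set meets both of the others. In particular
\begin{equation}\label{L2AA}
\La_2(A,A)=\sup_\tau\big(A_1(\tau)+A_2(\tau)\big).
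\end{equation}

\subsection{Main results}

We begin with a deformation of the Karlin--McGregor formula. Let $P(b,c)=(2\pi)^{-1/2}e^{-(b-c)^2/2}$. Fix finitely many times $s_l\in(0,1)$ and bounded continuous functions $w_l$. A path $\gamma$ has weight $w(\gamma)=\prod_lw_l(\gamma(s_l))$, and the weight of a family of paths is the product of their weights. Let $P_w(b,c)=P(b,c)\,\E\,w(\gamma)$, where $\gamma$ is a standard Brownian bridge on $[0,1]$ from $b$ to $c$.

\begin{prop}\label{prop:KM}
Let $\ka\in\C$. For upper curves $Y$ and lower curves $X$, write $D=D_0(-Y,X)$.

\textup{(a)} Let $b_1>\dots>b_{m+n}$ and $c_1>\dots>c_{m+n}$. Let $Y$ consist of Brownian bridges from $b_i$ to $c_i$, $i\le m$, conditioned not to intersect. Let $X$ be defined in the same way with $i>m$, independently of $Y$. Put $\ka_{ij}=1$ if $i,j\le m$ or $i,j>m$, and $\ka_{ij}=\ka$ otherwise. Then
\begin{equation}\label{KMa}
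\E\big[(1-\ka^2)^Dw(X)w(Y)\big]=\frac{\det[\ka_{ij}P_w(b_i,c_j)]_{i,j=1}^{m+n}}{\det[P(b_i,c_j)]_{i,j\le m}\,\det[P(b_i,c_j)]_{i,j>m}} .
\end{equation}

\textup{(b)} Let $0>b_1>\dots>b_n$ and $0>c_1>\dots>c_n$. Let $X$ consist of Brownian bridges from $b_i$ to $c_i$, conditioned not to intersect, and let $Y=-X$. Then
\begin{equation}\label{KMb}
\E\prod_{j=1}^D\big(1+(-1)^j\ka\big)=\frac{\det[P(b_i,c_j)-\ka P(b_i,-c_j)]_{i,j=1}^n}{\det[P(b_i,c_j)]_{i,j=1}^n}.
\end{equation}
\end{prop}

Here and below $0^0=1$. The proof is in Section \ref{sec:KM}.

\begin{rem}
The proof superposes two families of lattice paths and recolors the alternating strands. This device is well known from the work of Fulmek and Kleber \cite{FK}, from the Temperley--Lieb immanants of Rhoades and Skandera \cite{RS}, and from the double-dimer model \cite{KW,Ken}. A folded version appears in \cite{LRR}. Dub\'edat \cite{Dub} related double-dimer loops to tau functions of Fuchsian systems, and \eqref{tau} below is a relation of the same kind for an irregular singularity. The additional observation used here is that the number of returning strands is the depth. It is therefore controlled by functionals which are continuous in the uniform norm, and it passes to scaling limits.
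\end{rem}

An \emph{$n$-watermelon} is the ensemble $W_1\ge\dots\ge W_n$ of $n$ nonintersecting standard Brownian bridges on $[0,1]$ which start and end at $0$. It is the weak limit of nonintersecting bridges as their endpoints merge, and it is also the eigenvalue process of a Hermitian Brownian bridge.

\begin{theo}\label{thm:finite}
\textup{(a)} Let $W$ and $W'$ be independent watermelons with $m$ and $n$ curves. For each $k\le\min(m,n)$, the variable $\La_k(W,W')$ has the law of the $k$-th largest singular value of an $m\times n$ matrix of independent standard complex Gaussians, normalized by $\E|g|^2=1$.

\textup{(b)} Let $W$ be an $n$-watermelon. For each $k\le n$, the variable $\La_k(W,W)$ has the law of the $k$-th largest singular value of an $(n+1)\times n$ matrix of independent standard real Gaussians.
\end{theo}

Let $\acal$ be the parabolic Airy line ensemble \cite{CH}, normalized so that $\acal_1(\tau)+\tau^2$ is the Airy$_2$ process. Let $\acal'$ be an independent copy, and put
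\begin{equation}\label{AB}
A(\tau)=a_1^{1/3}\acal(a_1^{-2/3}\tau),\qquad B(\tau)=a_2^{1/3}\acal'(a_2^{-2/3}\tau).
\end{equation}
We write $\chi^{\mathrm{GUE}}_k$ and $\chi^{\mathrm{GOE}}_k$ for the soft edge limits of the $k$-th largest eigenvalues, in the normalization of Tracy and Widom.

\begin{theo}\label{thm:Airy}
For each $k\ge1$, with $A$ and $B$ as in \eqref{AB},
\begin{equation}\label{maxmin}
\La_k(A,B)\overset{d}{=}\chi_k^{\mathrm{GUE}},\qquad 2^{-1/3}\La_k(\acal,\acal)\overset{d}{=}\chi_k^{\mathrm{GOE}} .
\end{equation}
\end{theo}

These two theorems are proved in Sections \ref{sec:finite} and \ref{sec:Airy}.

The first identity in \eqref{maxmin} says that $D_\sg(A,B)$ has the law of the number of Airy points in $(\sg,\infty)$, whose generating function is \eqref{TW}. For the second identity, recall that $\chi_2^{\mathrm{GOE}}$ has the GSE Tracy--Widom distribution \cite{FR,Dieng}, which is the right-hand side of \eqref{GSE} below. Using \eqref{L2AA}, we obtain the following.

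\begin{cor}\label{cor}
For $\sg\in\R$ and $\ka^2\le1$,
\begin{gather}
\E\,(1-\ka^2)^{D_\sg(A,B)}=F(\sg;\ka),\label{tau}\\
\Prob\Big(\sup_\tau\big(\acal_1(\tau)+\acal_2(\tau)\big)\le2^{1/3}\sg\Big)=F(\sg;1)^{1/2}\cosh\Big(\frac12\int_\sg^\infty q(s;1)\,ds\Big).\label{GSE}
\end{gather}
\end{cor}

\begin{rem}
The cases $k=1$ are known. The second identity in \eqref{maxmin} is then Johansson's formula for $\sup\acal_1$ \cite{Joh03}, and the first can be found in Baik and Liu \cite{BL}. Theorem \ref{thm:finite}(b) with $k=1$ is the theorem of Nguyen and Remenik \cite{NR}. Theorem \ref{thm:finite}(a) with $k=1$ evaluates the probability that two watermelons avoid each other, which is the normalization of the model in \cite{Joh13}. A different extension to $k\ge2$, which concerns the sums of the top $k$ eigenvalues, comes from last passage percolation along $k$ disjoint paths \cite{DZ}. To our knowledge the identities above are new for every $k\ge2$.
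\end{rem}

\begin{rem}\label{rem:joint}
Theorem \ref{thm:finite} does not extend to joint laws in general. Take $n=2$ in part (b), and let $t_*$ be the point where $W_1+W_2$ is maximal. Then $\La_1-\La_2\ge(W_1-W_2)(t_*)$, and $W_1-W_2$ is a multiple of a Brownian excursion independent of $W_1+W_2$. Hence
\[
\Prob(\La_2>1,\ \La_1-\La_2<\epsilon)\le C\epsilon^3\,\E\big[1_{\La_2>1}\,(t_*(1-t_*))^{-3/2}\big]=O(\epsilon^3).
\]
For the two singular values the corresponding probability is of order $\epsilon^2$.
\end{rem}

\subsection{The Ablowitz--Segur tacnode kernel}

For $\ka^2\le1$ and $\sg\in\R$, define a $2\times2$ matrix kernel in terms of \eqref{N} by
\begin{equation}\label{L}
\bL(\tau,x;\tau',y)=\frac12\int_\sg^\infty N(-\tau,x;s)^TN(\tau',y;s)\,ds .
\end{equation}
It has a double contour integral formula, and at equal times it has integrable form.

\begin{prop}\label{prop:kernel}
The integral \eqref{L} converges. With all Painlev\'e functions evaluated at $\sg$,
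\begin{multline}\label{double}
\bL_{gh}(\tau,x;\tau',y)=\frac1\pi\int_{\Gamma_g}du\int_{\Gamma_{3-h}}dv\;
e^{\frac{4i}3(a_2-a_1)(u^3-v^3)+4(\tau u^2-\tau'v^2)+2i(xu-yv)}\\
\times\frac{\det\big(\psi^{(g)}(u),\psi^{(3-h)}(v)\big)}{2\pi i(u-v)} .
\end{multline}
Moreover, with $\check N=N(-\tau,x;\sg)$, $N=N(\tau,y;\sg)$ and $\mathbf a=\operatorname{diag}(a_1,a_2)$,
\begin{equation}\label{CD}
(x-y)\,\bL(\tau,x;\tau,y)=\check N^T\mathbf a\,\partial_yN-(\partial_x\check N)^T\mathbf a\,N+\check N^T\begin{pmatrix}2\tau&-q\\q&-2\tau\end{pmatrix}N .
\end{equation}
\end{prop}

By \eqref{tau}, the formula
\begin{equation}\label{tilt}
d\Prob_{\ka,\sg}=\frac{(1-\ka^2)^{D_\sg(A,B)}}{F(\sg;\ka)}\,d\Prob
\end{equation}
defines a probability law for the pair \eqref{AB}, and hence for the curves \eqref{XY}. At $\ka=0$ the two groups are independent. Real $\ka$ penalizes their overlap, $\ka=\pm1$ forbids it, and imaginary $\ka$ rewards it. The next theorem answers the question raised at the beginning.

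\begin{theo}\label{thm:kernel}
Let $\ka^2\le1$, $\sg\in\R$, $\tau_1<\dots<\tau_r$, and $\mathfrak X=\{\tau_1,\dots,\tau_r\}\times\R$. For every continuous $\phi:\mathfrak X\to[-1,0]$ of compact support,
\begin{equation}\label{Laplace}
\E_{\ka,\sg}\prod_{l=1}^r\prod_{i\ge1}\big(1+\phi(\tau_l,X_i(\tau_l))\big)\big(1+\phi(\tau_l,Y_i(\tau_l))\big)=\det(1+\phi\mathbf K)_{L^2(\mathfrak X)\otimes\C^2},
\end{equation}
where
\begin{equation}\label{K}
\mathbf K=-pI+G\bL,\qquad G=\begin{pmatrix}1&\ka\\\ka&1\end{pmatrix},\qquad
p(\tau,x;\tau',y)=1_{\tau<\tau'}\,\frac{e^{-(x-y)^2/(4(\tau'-\tau))}}{\sqrt{4\pi(\tau'-\tau)}} .
\end{equation}
\end{theo}

Formula \eqref{Laplace} determines the law of the point process formed by all curves together. It does not record to which group a point belongs.

\begin{rem}
At $\ka=1$ the matrix $G$ has rank one, and the determinant reduces to that of the scalar kernel $-p+\sum_{g,h}\bL_{gh}$. By \eqref{double}, after an affine change of variables this is the Ferrari--Vet\H{o} kernel \cite{FV} in the form of \cite[Theorem 1.8]{LW}, with $\lambda=(a_2/a_1)^2$. Formula \eqref{L} then becomes Delvaux's rank two formula \cite{Del}. We regard this case as a check of the normalization. The deformation \eqref{tilt} is different from a thinning of the tacnode process, whose generating functions \cite{Xu} are built on the Hastings--McLeod kernel.
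\end{rem}

\subsection{Outlook}

Our results cover the part $1+t_1t_3\ge0$ of the line $t_2=0$ in the surface of Stokes multipliers. On the rest of that line the weight in \eqref{tilt} is not nonnegative. We prove nothing about $t_2\ne0$, and we do not know whether those RHPs have a probabilistic meaning. We also have no formula for the joint law of $\La_1,\La_2,\dots$, which by Remark \ref{rem:joint} need not be that of the eigenvalues.

\subsection*{Organization of the paper}

Section \ref{sec:KM} contains the combinatorial argument for Proposition \ref{prop:KM}. We evaluate its determinants in Section \ref{sec:finite} and take the edge limit in Section \ref{sec:Airy}. Proposition \ref{prop:kernel} is proved in Section \ref{sec:Lax}, and Theorem \ref{thm:kernel} in Section \ref{sec:kernel}.

\section{Proof of Proposition \ref{prop:KM}}\label{sec:KM}

We first work with paths having steps $\pm1$ on the lattice $\{(t,x)\in\mathbb Z^2:0\le t\le2L,\ t+x\text{ even}\}$, joined by straight edges. The sources $b_i$ and the sinks $c_j$ are even integers. Weights are attached to vertices, and $P_w(b,c)$ is the total weight of the paths from $b$ to $c$. A \emph{family} is a set of vertex-disjoint paths from time $0$ to time $2L$. By the Lindstr\"om--Gessel--Viennot lemma, a minor of $P_w$ with decreasingly ordered sources and sinks is the total weight of the families joining them.

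\subsection{Step 1: Strands}

A \emph{configuration} is a red family and a blue family which together use each source and each sink exactly once. Its \emph{shadow} is the multiset of its edges, with the colors forgotten. The weight of a configuration depends only on its shadow.

Call an edge \emph{simple} if it is used once. At an interior vertex visited by one path, join the two edges of that path. At a vertex visited by two paths, join the two incoming edges if they are distinct, and join the two outgoing edges if they are distinct. This assembles the simple edges into \emph{strands}, which depend only on the shadow and do not cross. A strand is either a loop or an arc whose ends are sources or sinks.

Two joined edges have the same color if they lie on opposite sides of their common vertex, and different colors if they lie on the same side. Conversely, color the simple edges according to this rule and give both colors to each double edge. Then at every interior vertex each color enters at most once and leaves as often as it enters, so we get a configuration. Hence the configurations with a given shadow are obtained from any one of them by exchanging the colors on an arbitrary set of strands.

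We call an arc \emph{left} if it joins two sources, \emph{right} if it joins two sinks, and \emph{through} otherwise. The ends of a through arc have the same color, and the ends of a left or right arc have different colors. The sinks between the ends of a right arc are matched among themselves, so the indices of its ends have opposite parity.

Suppose that the top $m$ sources are blue and the others red. Call the top $m$ sources and the top $m$ sinks \emph{upper}, and the others \emph{lower}. Then each left arc joins an upper source to a lower one. We call the shadow \emph{good} if each right arc joins an upper sink to a lower one. The numbers of left and right arcs are equal, and we denote this number by $d$. By planarity, in a good shadow the left arcs are nested and occupy the $d$ lowest upper sources and the $d$ highest lower sources. The same is true of the right arcs. Therefore each through arc joins a source and a sink of the same rank.

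A configuration is \emph{proper} if all upper sources and sinks are blue and all lower ones are red. A proper configuration has a good shadow. Conversely, in a good shadow the sinks on through arcs automatically have their proper colors, and each right arc has exactly one proper coloring.

\subsection{Step 2: The determinants}

For part (a), expand $\det[\ka_{ij}P_w(b_i,c_j)]$ along the first $m$ rows. The term indexed by a set $J$ of $m$ columns is the product of two minors of $P_w$ and the factor
\[
(-1)^{\sum_{j\in J}j-\sum_{j\le m}j}\,\ka^{|J\triangle\{1,\dots,m\}|}=\prod_{j\in J\triangle\{1,\dots,m\}}(-1)^j\ka .
\]
So the determinant is a sum over the configurations with properly colored sources, in which each improperly colored sink $c_j$ contributes an extra factor $(-1)^j\ka$.

Fix the shadow. The colors of the left and through arcs are determined, and we sum over the colors of the other strands. Suppose a right arc joins two upper or two lower sinks $c_j,c_{j'}$. Exactly one of its ends is improper in either coloring, so it contributes $(-1)^j\ka+(-1)^{j'}\ka=0$. If it joins an upper sink to a lower one, then both ends are proper or both are improper, and it contributes $1-\ka^2$. Thus only good shadows remain, and
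\begin{equation}\label{lata}
\det[\ka_{ij}P_w(b_i,c_j)]=\sum_{\text{proper }(X,Y)}(1-\ka^2)^d\,w(X)w(Y).
\end{equation}

For part (b), expand the determinant by linearity in the columns, and let $J$ be the set of columns in which $-c_j$ is chosen. A pair of columns $i<j$ is out of decreasing order exactly when $j\in J$. So the term indexed by $J$ is $\prod_{j\in J}(-1)^j\ka$ times the number of families $X$ from the $b_i$ to the chosen sinks. Color $X$ red and $-X$ blue. This is a configuration with sources $\pm b_i$ and sinks $\pm c_j$, and $J$ is the set of $j$ for which $c_j$ is blue. Its shadow is symmetric under $x\mapsto-x$. The other configurations of this form with the same shadow are obtained by exchanging the colors on a reflection invariant set of strands. We may therefore sum independently over the colors of each reflection orbit of right arcs and loops.

A vertex on the axis $x=0$ is visited by both colors or by neither, and the edges joined there are mirror images. So a strand which meets the axis is its own mirror image. A right arc starting at $c_j$ therefore either stays below the axis and ends at some $c_{j'}$, or is symmetric and ends at $-c_j$. In the first case its orbit contributes $(-1)^j\ka+(-1)^{j'}\ka=0$. In the second case it contributes $1+(-1)^j\ka$. Again only good shadows remain, and their right arcs start at $c_1,\dots,c_d$. Hence
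\begin{equation}\label{latb}
\det[P(b_i,c_j)-\ka P(b_i,-c_j)]=\sum_{\text{proper }(X,-X)}\ \prod_{j=1}^d\big(1+(-1)^j\ka\big).
\end{equation}

\subsection{Step 3: The number of arcs is the depth}

\begin{lem}\label{lem:arcs}
Consider a proper configuration with red paths $X_1>\dots>X_n$ and blue paths $Y_1<\dots<Y_m$, and write $\La_k=\La_k(-Y,X)$. Then $\La_k\ge0$ for $k\le d$, and $\La_k\le0$ for $d<k\le\min(m,n)$.
\end{lem}

\begin{proof}
Let $\bar H$ be defined as in \eqref{H}, but with weak inequalities. In the interior of a simple edge, $\bar H=H+1$ is constant. We call this constant the \emph{level} of the edge.

Joined edges have the same level. This is clear at a vertex visited once. At a vertex common to $X_j$ and $Y_i$, two joined edges both have level $i+j$ if $X_j>Y_i$ on their side of the vertex, and both have level $i+j-1$ if $X_j<Y_i$ there. The first edge of $X_k$ has level $k$. So the whole strand $\gamma_k$ which starts with this edge has level $k$. Since $H$ is lower semicontinuous and $\bar H$ is upper semicontinuous,
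\[
H\le k-1\quad\text{and}\quad\bar H\ge k\qquad\text{everywhere on }\gamma_k .
\]

If $k\le d$, then $\gamma_k$ ends at the source of $Y_k$. It becomes a $k$-crossing as soon as $X$ is raised and $Y$ is lowered by any positive amount. So $\La_k\ge0$.

If $k>d$, then $\gamma_k$ joins the two sides of the strip. A $k$-crossing could be extended by two vertical half-lines to a path from $x=-\infty$ to $x=+\infty$ on which $H\ge k$. This path would have to meet $\gamma_k$, which is impossible. So $\La_k\le0$.
\end{proof}

\subsection{Step 4: The Brownian limit}\label{sec:limit}

Divide \eqref{lata} and \eqref{latb} by the number of terms on their right-hand sides, and let $L\to\infty$ under diffusive scaling. By the local central limit theorem and the invariance principle for bridges, the ratios of determinants converge to those in \eqref{KMa} and \eqref{KMb}. The uniformly chosen families converge weakly in the uniform norm to the nonintersecting Brownian bridges, since the limiting conditioning event has positive probability and a null boundary.

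By Lemma \ref{lem:arcs} and the continuity of $\La_k$, the number $d$ converges in law to $D$, jointly with the paths, provided that no $\La_k$ has an atom at $0$ in the limit. This proves the proposition in that case. In general, translate the upper curves by $\epsilon/2$ and the lower curves by $-\epsilon/2$. This lowers each $\La_k$ by $\epsilon$, so the identities hold for all but countably many $\epsilon>0$. Now let $\epsilon\downarrow0$ and use that $\#\{k:\La_k>\epsilon\}\to\#\{k:\La_k>0\}$. \qed

\medskip

The same argument lets us merge the starting points and the ending points of each family. The families become watermelons. In each ratio of determinants the Vandermonde factors cancel, and the rows and columns belonging to a family are replaced by successive derivatives in $b$ and in $c$. We refer to this as the \emph{confluent form} of Proposition \ref{prop:KM}.

\section{Proof of Theorem \ref{thm:finite}}\label{sec:finite}

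Since $\{\La_k>\sg\}=\{D_\sg\ge k\}$, it suffices to show for each $\sg>0$ that $D_\sg$ has the law of the number of singular values exceeding $\sg$. The ratios in Proposition \ref{prop:KM} with $w=1$ do not change if $P(b,c)$ is replaced by $e^{bc}$, and we make this replacement.

\subsection{Proof of part (a)}

By symmetry we may assume $m\ge n$. Place the endpoints of the $n$ lower curves at $0$ and those of the $m$ upper curves at $\sg$. Let $\mathcal P_n$ be the space of polynomials in $c$ of degree less than $n$. In the confluent form of \eqref{KMa}, the rows are indexed by a basis $f_0,\dots,f_{n-1}$ of $\mathcal P_n$ and by a basis of $e^{\sg c}\mathcal P_m$. The columns record the derivatives of order less than $n$ at $0$, and those of order less than $m$ at $\sg$.

For $f\in\mathcal P_n$, let $\hat f$ be the unique element of $e^{\sg c}\mathcal P_m$ with $f-\hat f=O((c-\sg)^m)$. Subtracting $\ka$ times the row of $\hat f_i$ from the row of $f_i$ makes the matrix block triangular. Hence
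\begin{equation}\label{schur}
\E(1-\ka^2)^{D_\sg}=\frac{\det\big[(f_i-\ka^2\hat f_i)^{(j)}(0)\big]_{i,j=0}^{n-1}}{\det\big[f_i^{(j)}(0)\big]_{i,j=0}^{n-1}} .
\end{equation}
Put $g(u)=u^{m-1}e^{-\sg u}/(m-1)!$ and $\tilde f=(\sg-\partial)^mf$. Then
\[
f(c)=\int_c^\infty g(u-c)\tilde f(u)\,du,\qquad \hat f(c)=\int_\sg^\infty g(u-c)\tilde f(u)\,du .
\]
The first formula follows from $m$ integrations by parts. The second holds because its right-hand side lies in $e^{\sg c}\mathcal P_m$ and differs from $f$ by $O((c-\sg)^m)$. Since $g$ vanishes to order $m-1$ at $0$, we get for $j<n$
\[
(f-\ka^2\hat f)^{(j)}(0)=(-1)^j\int_0^\infty g^{(j)}(u)\tilde f(u)\big(1-\ka^21_{u>\sg}\big)\,du .
\]
The $\tilde f_i$ form a basis of $\mathcal P_n$. The functions $g^{(j)}$, $j<n$, lie in $u^{m-n}e^{-\sg u}\mathcal P_n$ and vanish to different orders at $0$, so they form a basis of that space. By Andr\'eief's identity, \eqref{schur} is the expectation of $(1-\ka^2)^{\#\{i:u_i>\sg\}}$ under the density proportional to
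\[
\prod_{i<j}(u_i-u_j)^2\prod_iu_i^{m-n}e^{-\sg u_i},\qquad u\in(0,\infty)^n .
\]
Under this density the numbers $\sg u_i$ are distributed as the squared singular values of the complex Gaussian matrix, and $u_i>\sg$ means $\sg u_i>\sg^2$. This proves part (a).

\subsection{Proof of part (b)}

In \eqref{KMb} let all $b_i\to-\sg/2$, and write $c_j=-\alpha_j$ with distinct $\alpha_j>0$. Put $\alpha_I=\sum_{i\in I}\alpha_i$. By the Vandermonde formula, the right-hand side of \eqref{KMb} becomes
\begin{equation}\label{sumI}
\frac{\det\big[\alpha_j^{i-1}-\ka(-\alpha_j)^{i-1}e^{-\sg\alpha_j}\big]}{\det\big[\alpha_j^{i-1}\big]}
=\sum_{I\subset\{1,\dots,n\}}(-1)^{\lceil|I|/2\rceil}\ka^{|I|}e^{-\sg\alpha_I}\prod_{i\in I,\,j\notin I}\frac{\alpha_j+\alpha_i}{\alpha_j-\alpha_i}.
\end{equation}
For $|I|=r$, de Bruijn's formula \cite{dB} and Schur's Pfaffian give
\begin{equation}\label{ZI}
Z_I:=\int_{u_1>\dots>u_r>0}\det[e^{-\alpha_iu_j}]_{i\in I,\,j\le r}\,du=\prod_{i\in I}\frac1{\alpha_i}\prod_{i<j\text{ in }I}\frac{\alpha_j-\alpha_i}{\alpha_j+\alpha_i}.
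\end{equation}
Write $Z=Z_{\{1,\dots,n\}}$ and $\pi_r(\ka)=\prod_{j\le r}(1+(-1)^j\ka)$. We claim that \eqref{sumI} equals
\begin{equation}\label{LOE}
\frac1Z\int_{u_1>\dots>u_n>0}\pi_{\#\{j:u_j>\sg\}}(\ka)\,\det[e^{-\alpha_iu_j}]_{i,j=1}^n\,du .
\end{equation}

To see this, work in the exterior algebra with generators $\xi_1,\dots,\xi_n$. Let $\varrho(u)=\sum_ie^{-\alpha_iu}\xi_i$, and put
\[
\ucal_r(s,s')=\int_{s'>u_1>\dots>u_r>s}\varrho(u_1)\cdots\varrho(u_r)\,du,\qquad \ucal=\sum_{r\ge0}\ucal_r .
\]
Then $\ucal(0,\infty)=\ucal(\sg,\infty)\,\ucal(0,\sg)$. With $v=\ucal_1(\sg,\infty)$ and $\omega=\ucal_2(\sg,\infty)$, we have
\[
\ucal(\sg,\infty)=(1+v)e^\omega ,
\]
because both sides solve $\partial_\sg\ucal=-\ucal\varrho(\sg)$ and tend to $1$ as $\sg\to\infty$. The integral in \eqref{LOE} is the coefficient of $\xi_1\cdots\xi_n$ in
\begin{align*}
\sum_r\pi_r(\ka)\,\ucal_r(\sg,\infty)\,\ucal(0,\sg)
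&=\big(1+(1-\ka)v\big)e^{(1-\ka^2)\omega}\,\ucal(0,\sg)\\
&=(1-\ka v)e^{-\ka^2\omega}\,\ucal(0,\infty)
=\sum_r(-1)^{\lceil r/2\rceil}\ka^r\,\ucal_r(\sg,\infty)\,\ucal(0,\infty).
\end{align*}
Here we used that $v^2=0$ and that $\omega$ is central. Now $\ucal_r(\sg,\infty)=\sum_{|I|=r}e^{-\sg\alpha_I}Z_I\xi_I$, where $\xi_I$ is the increasingly ordered product. By \eqref{ZI},
\[
Z_IZ_{I^c}\,\xi_I\xi_{I^c}=Z\prod_{i\in I,\,j\notin I}\frac{\alpha_j+\alpha_i}{\alpha_j-\alpha_i}\ \xi_1\cdots\xi_n ,
\]
and the claim follows.

Finally let all $\alpha_j\to\sg/2$. Then \eqref{sumI} tends to $\E\,\pi_{D_\sg(W,W)}(\ka)$. The density in \eqref{LOE} tends to the one proportional to $\prod_{i<j}(u_i-u_j)\prod_ie^{-\sg u_i/2}$. Under this density the numbers $\sg u_i$ are distributed as the squared singular values of the $(n+1)\times n$ real Gaussian matrix. The polynomial $\pi_r$ has degree $r$, so the $\pi_r$ are linearly independent. Therefore $D_\sg(W,W)$ has the law of the number of singular values exceeding $\sg$. \qed

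\section{Proof of Theorem \ref{thm:Airy}}\label{sec:Airy}

Let $n_1,n_2\to\infty$ with $n_1/n_2\to(a_2/a_1)^2$, and set
\[
T=(n_1^{-1/2}+n_2^{-1/2})^{-2/3},\qquad \hat a_g=T^{3/2}n_g^{-1/2}\longrightarrow a_g .
\]
Given watermelons $W$ and $W'$ with $n_1$ and $n_2$ curves, define for $|\tau|\le T$
\begin{equation}\label{scaled}
\hat A(\tau)=2\sqrt T\Big(W\big(\tfrac12+\tfrac\tau{2T}\big)-\sqrt{n_1}\Big),\qquad
\hat B(\tau)=2\sqrt T\Big(W'\big(\tfrac12+\tfrac\tau{2T}\big)-\sqrt{n_2}\Big).
\end{equation}
From now on a hat marks an object which depends on $n_1$ and $n_2$. We use two known results.

\begin{enumerate}
\item[(i)] For an $n$-watermelon, $2n^{1/6}(W(\frac12+\frac12n^{-1/3}\tau)-\sqrt n)$ converges in law to $\acal$, locally uniformly and jointly for any finite number of top curves \cite{CH}. Hence $\hat A\Rightarrow A$ and $\hat B\Rightarrow B$.
\item[(ii)] Let $s_k$ be the $k$-th largest singular value of an $n_1\times n_2$ standard Gaussian matrix. Then $2\sqrt T(s_k-\sqrt{n_1}-\sqrt{n_2})$ converges in law to $\chi_k^{\mathrm{GUE}}$ in the complex case, and to $\chi_k^{\mathrm{GOE}}$ in the real case. In the complex case the rescaled Laguerre kernel converges to the Airy kernel in trace norm on each half-line $(\sg,\infty)$. See \cite[Theorem 1 and Section 2]{Sosh}, where this is stated for $s_k^2$.
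\end{enumerate}

Since $\La_k$ depends on the curves at all times, we need two lemmas which confine it to a bounded interval. Let $\La_k^R$ denote $\La_k$ for the curves restricted to $[-R,R]$.

\begin{lem}\label{lem:local}
For any two ensembles, $\La_k^R\le\La_k\le\max\big\{\La_k^R,\ \sup_{|\tau|\ge R}(A_1+B_1)\big\}$.
\end{lem}

\begin{proof}
The first inequality is clear. Let $\sg>\sup_{|\tau|\ge R}(A_1+B_1)$, and let $\gamma$ be a $k$-crossing at separation $\sg$, parametrized by $[0,1]$. For $|\tau|\ge R$ we have $X_1<Y_1$, so a point of $\gamma$ there is either below $X_k$ or above $Y_k$, and not both. The parameters of the points of these two kinds form disjoint closed sets $S_-$ and $S_+$. Add $0$ to $S_-$ and $1$ to $S_+$; the sets remain disjoint. Let $s_+=\min S_+$ and $s_-=\max(S_-\cap[0,s_+])$. The restriction of $\gamma$ to $[s_-,s_+]$ is a $k$-crossing inside $[-R,R]\times\R$.
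\end{proof}

\begin{lem}\label{lem:tight}
The random variables $\sup_\tau(\hat A_1(\tau)+|\tau|)$ are tight, and likewise for $\hat B$.
\end{lem}

\begin{proof}
We may write $W_1(t)=(1-t)\beta(t/(1-t))$, where $\beta$ is the top eigenvalue of a Hermitian Brownian motion. For $b,c>0$, the curve $W_1$ stays below the line $b(1-t)+ct$ exactly when $\beta(u)\le b+cu$ for all $u\ge0$. By Brownian scaling, the probability of this event depends only on $bc$. With $\mu=2\sqrt{n_1T}=2T^2/\hat a_1$, it follows that for $M>0$ and $\eta\in\R$,
\[
\Prob\Big(\hat A_1(\tau)\le(\mu+M)\big(\cosh\eta-\tfrac\tau T\sinh\eta\big)-\mu\ \text{ for all }\tau\Big)=\Prob\big(\max\hat A_1\le M\big).
\]
Take $\eta=\pm1/T$. The two lines have slopes of opposite signs and of modulus at least $1$, and their common value at $0$ tends to $M+1/a_1$. So for large $T$,
\[
\Prob\Big(\sup_\tau(\hat A_1(\tau)+|\tau|)>M+1/a_1+1\Big)\le2\,\Prob\big(\max\hat A_1>M\big).
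\]
The variable $\max\hat A_1=\sqrt T(\La_1(W,W)-2\sqrt{n_1})$ is tight by Theorem \ref{thm:finite}(b) and (ii). It is also a lower bound for the supremum in question.
\end{proof}

Let $W$ and $W'$ be independent. By (i) and continuity, $\La_k^R(\hat A,\hat B)\Rightarrow\La^R_k(A,B)$ for each $R$, and the limit is finite. By Lemma \ref{lem:local}, for $R\ge1$,
\[
\Prob\big(\La_k(\hat A,\hat B)\ne\La_k^R(\hat A,\hat B)\big)\le\Prob\Big(\sup_{|\tau|\ge R}(\hat A_1+\hat B_1)>\La_k^1(\hat A,\hat B)\Big).
\]
By Lemma \ref{lem:tight}, the right-hand side tends to $0$ as $R\to\infty$, uniformly for large $T$. The same holds for $A$ and $B$, since Lemma \ref{lem:tight} and (i) show that $\sup(A_1+|\tau|)$ and $\sup(B_1+|\tau|)$ are almost surely finite. Therefore
\begin{equation}\label{joint}
\big(\hat A,\ \hat B,\ (\La_k(\hat A,\hat B))_k\big)\Longrightarrow\big(A,\ B,\ (\La_k(A,B))_k\big).
\end{equation}
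On the other hand, $\La_k(\hat A,\hat B)=2\sqrt T(\La_k(W,W')-\sqrt{n_1}-\sqrt{n_2})$ converges to $\chi_k^{\mathrm{GUE}}$ by Theorem \ref{thm:finite}(a) and (ii). This proves the first identity in \eqref{maxmin}.

For the second, take $n_1=n_2=n$, $a_1=a_2=\frac12$ and $W'=W$. The same argument shows that $2\sqrt T(\La_k(W,W)-2\sqrt n)$ converges to $\La_k(A,A)=2^{-1/3}\La_k(\acal,\acal)$. By Theorem \ref{thm:finite}(b) and (ii) it also converges to $\chi_k^{\mathrm{GOE}}$, because $\sqrt T(\sqrt{n+1}-\sqrt n)\to0$. \qed

\section{Proof of Proposition \ref{prop:kernel}}\label{sec:Lax}

On $\hcal\otimes\C^2$ we use the bilinear pairing $\langle f,h\rangle=\int_0^\infty f^Th\,du$. The operator
\begin{equation}\label{Gram}
\gcal=\gcal_\sg=1+\ka\sJ\bC_\sg
\end{equation}
is symmetric for this pairing. Its inverse is $(1-\ka\sJ\bC_\sg)(1-\ka^2\bC_\sg^2)^{-1}$, which is uniformly bounded when $\sg$ is bounded below. Let $e_1,e_2$ be the standard basis of $\C^2$, and define elements of $\hcal\otimes\C^2$ by
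\[
\epsilon_1(\z)(u)=e^{-i\theta-2iu\z}e_1\quad(\Im\z<0),\qquad \epsilon_2(\z)(u)=e^{i\theta+2iu\z}e_2\quad(\Im\z>0).
\]
For $\ka=1$, the first statement of the next lemma is the Airy resolvent formula of \cite{BLS}.

\begin{lem}\label{lem:psi}
We have $(\gcal^{-1}\epsilon_g(\z))(0)=\psi^{(g)}(\z;\sg)$, and
\begin{equation}\label{pairing}
\langle\epsilon_g(\z),\gcal^{-1}\epsilon_h(\eta)\rangle=\frac12\int_\sg^\infty\psi^{(g)}(\z;s)^T\psi^{(h)}(\eta;s)\,ds=\frac{\psi^{(g)}(\z;\sg)^T\sZ\,\psi^{(h)}(\eta;\sg)}{2i(\z+\eta)} .
\end{equation}
\end{lem}

\begin{proof}
Put $f_g=\gcal^{-1}\epsilon_g$, $\alpha(u)=\Ai(u+\sg)$ and $\mathcal D=2\partial_\sg-\partial_u$. Note that $\mathcal D\epsilon_g=0$ and $\sZ\partial_u\epsilon_g=-2i\z\epsilon_g$. Apply $\mathcal D$ and $\sZ\partial_u$ to the equation $f_g+\ka\sJ\bC_\sg f_g=\epsilon_g$, and integrate by parts. This gives
\begin{equation}\label{two}
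\gcal\,\mathcal Df_g=\ka\alpha\,\sJ f_g(0),\qquad \gcal\,\sZ\partial_uf_g=-2i\z\epsilon_g+\ka\alpha\,\sZ\sJ f_g(0).
\end{equation}
By \eqref{TW}, for a constant vector $e$ we have $(\gcal^{-1}\ka\alpha e)(0)=(q-\rho\sJ)e$ with some scalar $\rho=\rho(\sg)$. Hence
\[
2\partial_\sg f_g(0)-\partial_uf_g(0)=(q\sJ-\rho)f_g(0),\qquad \partial_uf_g(0)=(-2i\z\sZ+q\sJ+\rho)f_g(0).
\]
Adding these, we see that $f_g(0)$ solves \eqref{Laxb}.

The identity $f_g(0)=\epsilon_g(0)-\ka\sJ\int\alpha f_g$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{bound}
f_g(0)=e^{(-1)^gi\theta}\Big(e_g+O\big(\|\alpha\|\,|\Im\z|^{-1/2}\big)\Big),
\end{equation}
uniformly for $\sg$ bounded below. By the compatibility of \eqref{Lax}, the vector $y=(\partial_\z-\mathsf U)f_g(0)$ also solves \eqref{Laxb}. The quantities $\|\alpha\|$, $q$ and $q'$ decay faster than exponentially as $\sg\to+\infty$. So \eqref{bound} and Cauchy's estimate show that $y=o(e^{-|\Im\z|\sg})$. But \eqref{Laxb} implies $\partial_\sg|y|\ge-(|\Im\z|+|q|)|y|$, and $q$ is integrable at $+\infty$. Hence $y=0$, and $f_g(0)$ solves \eqref{Laxa}. By \eqref{bound} it has the same asymptotics as $\psi^{(g)}$ on the ray $\arg\z=(-1)^g\pi/6$, where $\psi^{(g)}$ is recessive. Thus $f_g(0)=\psi^{(g)}$.

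Next, by the first equation in \eqref{two} and the symmetry of $\gcal$,
\[
2\partial_\sg\langle\epsilon_g,f_h\rangle=-\epsilon_g(0)^Tf_h(0)+\langle f_g,\ka\alpha\,\sJ f_h(0)\rangle=-f_g(0)^Tf_h(0).
\]
From \eqref{Laxb} we also get
\[
\partial_\sg\big(\psi^{(g)}(\z)^T\sZ\,\psi^{(h)}(\eta)\big)=-i(\z+\eta)\,\psi^{(g)}(\z)^T\psi^{(h)}(\eta).
\]
Both differentiated quantities tend to $0$ as $\sg\to+\infty$, so integration gives \eqref{pairing}.
\end{proof}

By \eqref{bound}, the function $E_{\tau,x}(\z)\psi^{(g)}(\z;s)$ is $O(e^{-c|\z|^3-(s-\sg)})$ for $\z\in\Gamma_g$ and $s\ge\sg$, with some $c>0$. So \eqref{L} converges, and Fubini's theorem and \eqref{pairing} give
\begin{equation}\label{LZ}
\bL_{gh}(\tau,x;\tau',y)=\frac1{\pi^2}\int_{\Gamma_g}d\z\int_{\Gamma_h}d\eta\;E_{-\tau,x}(\z)E_{\tau',y}(\eta)\,\frac{\psi^{(g)}(\z)^T\sZ\,\psi^{(h)}(\eta)}{2i(\z+\eta)} .
\end{equation}
The singularity at $\z+\eta=0$ is removable, again by \eqref{pairing}. Since $\epsilon_h(-v)=\sJ\epsilon_{3-h}(v)$ and $\sJ$ commutes with $\gcal$, we have $\psi^{(h)}(-v)=\sJ\psi^{(3-h)}(v)$. The substitution $\eta=-v$ now turns \eqref{LZ} into \eqref{double}.

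For \eqref{CD}, set $\tau'=\tau$ and apply $\partial_\z-\partial_\eta$ to the integrand in \eqref{LZ}. The integral of the result vanishes. This operator annihilates $\z+\eta$, and
\begin{gather*}
(\partial_\z-\partial_\eta)\log\big(E_{-\tau,x}(\z)E_{\tau,y}(\eta)\big)=2i(x-y)+(\z+\eta)\big(4i(a_2-a_1)(\z-\eta)+8\tau\big),\\
\mathsf U(\z)^T\sZ-\sZ\,\mathsf U(\eta)=-(\z+\eta)\big(4i(\z-\eta)+4q\,\sZ\sJ\big).
\end{gather*}
Using $(a_2-a_1)\sZ-I=-2\mathbf a$, we obtain
\[
(x-y)\bL_{gh}=\frac1{\pi^2}\iint E_{-\tau,x}(\z)E_{\tau,y}(\eta)\;\psi^{(g)}(\z)^T\big(2i(\eta-\z)\mathbf a+2\tau\sZ-q\,\sZ\sJ\big)\psi^{(h)}(\eta)\,d\z\,d\eta .
\]
The factors $2i\z$ and $2i\eta$ correspond to $\partial_x$ and $\partial_y$, so this is \eqref{CD}. \qed

\medskip

We record one more form of the kernel. For $a>0$ let
\begin{equation}\label{Aia}
\Ai_a(\tau,x)=\frac1\pi\int_{\Gamma_2}e^{\frac{8i}3a\z^3-4\tau\z^2+2ix\z}\,d\z=a^{-1/3}e^{\frac{\tau x}a+\frac{2\tau^3}{3a^2}}\Ai\Big(a^{-1/3}\big(x+\tfrac{\tau^2}a\big)\Big),
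\end{equation}
and define $S_g(\tau,x)\in\hcal$ by
\[
S_g(\tau,x)(u)=\Ai_{a_g}\big(\tau,\ \tfrac\sg2+(-1)^gx+u\big).
\]
Then $S_g(\tau,x)e_g=\frac1\pi\int_{\Gamma_g}E_{\tau,x}(\z)\epsilon_g(\z)\,d\z$. So \eqref{pairing} and \eqref{LZ} give
\begin{equation}\label{LS}
\bL_{gh}(\tau,x;\tau',y)=\big\langle S_g(-\tau,x)e_g,\ \gcal^{-1}S_h(\tau',y)e_h\big\rangle .
\end{equation}

\section{Proof of Theorem \ref{thm:kernel}}\label{sec:kernel}

We prove the analogue of \eqref{Laplace} for the independent ensembles \eqref{scaled} and then pass to the limit. Write $\Pi$ for the product in \eqref{Laplace}. Let $\hat\Pi$ be the same product for the curves $\frac\sg2-\hat A_i$ and $\hat B_j-\frac\sg2$, and let $\hat D=D_\sg(\hat A,\hat B)$.

\subsection{Step 1: A formula for finitely many curves}

The curves \eqref{scaled} are built from Brownian bridges on $[-T,T]$ with transition kernel $p$. Let $h_i(\xi)=(\sqrt{2\pi}\,i!)^{-1/2}\mathrm{He}_i(\xi)e^{-\xi^2/4}$ be the orthonormal Hermite functions, and put
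\begin{equation}\label{herm}
\varphi_i(\tau,x)=v^{-1/4}\Big(\frac{T-\tau}{T+\tau}\Big)^{\frac{2i+1}4}e^{\frac{\tau\xi^2}{4T}}\,h_i(\xi),\qquad v=\frac{T^2-\tau^2}T,\quad \xi=\frac x{\sqrt v}.
\end{equation}
The generating function of the Hermite polynomials shows that $\sum_is^i\varphi_i(\tau,x)/\sqrt{i!}$ is a constant multiple of $e^{s^2/2}p(-T,2s\sqrt T;\tau,x)$. Hence $\varphi_0,\dots,\varphi_{n-1}$ span the same space of solutions of the heat equation as the derivatives $\partial_b^ip(-T,b;\tau,x)|_{b=0}$, $i<n$. The functions $\varphi_i(-\tau,x)$ play the same role for the ending point. At $\tau=0$ the $\varphi_i$ are orthonormal.

We embed $\C^{n_g}$ isometrically in $\hcal$ as the step functions with steps of length $\hat a_g/T$, and define $\hat S_g(\tau,x)\in\hcal$ by
\[
\hat S_g(\tau,x)(u)=\Big(\frac T{\hat a_g}\Big)^{1/2}\varphi_i\Big(\tau,\ 2\sqrt{n_gT}+\tfrac\sg2+(-1)^gx\Big),\qquad i=n_g-1-\Big\lfloor\frac{uT}{\hat a_g}\Big\rfloor,
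\]
with the value $0$ if $i<0$. The index $g=1$ belongs to the upper curves and $g=2$ to the lower ones. The operator $\hat V_g:\hcal\to L^2(\R)$ given by $(\hat V_gf)(x)=\langle\hat S_g(0,x),f\rangle$ is a partial isometry. Put
\[
\hat\bC=\hat V_1^*\hat V_2,\qquad \hat\gcal=\begin{pmatrix}1&\ka\hat\bC\\\ka\hat\bC^*&1\end{pmatrix}.
\]

Apply the confluent form of \eqref{KMa} with $w_l=1+\phi(\tau_l,\cdot)$, using the bases above for the rows and the columns. The denominator is then $1$. Expand the product of the $w_l$, and set
\[
\Phi=\phi+\phi p\phi+\phi p\phi p\phi+\dots=(1-\phi p)^{-1}\phi .
\]
This is a finite sum. All operators on $\mathfrak X$ are restricted to a bounded window containing the support of $\phi$. The $(g,h)$ block of the matrix in the numerator of \eqref{KMa}, extended by the identity to all of $\hcal\otimes\C^2$, is
\[
\hat\gcal_{gh}+G_{gh}\iint_{\mathfrak X\times\mathfrak X}\Phi(\tau,x;\tau',y)\ \hat S_g(\tau,x)\otimes\hat S_h(-\tau',y).
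\]
Suppose that $\hat\gcal$ is invertible, and define $\hat\bL$ by \eqref{LS} with $\hat S_g$ and $\hat\gcal$ in place of $S_g$ and $\gcal$. By the cyclic property of determinants and $\det(1-\phi p)=1$,
\begin{equation}\label{finiteLap}
\E\big[(1-\ka^2)^{\hat D}\,\hat\Pi\big]=\det\hat\gcal\,\det(1+\Phi G\hat\bL)=\det\hat\gcal\,\det\big(1+\phi(-pI+G\hat\bL)\big).
\end{equation}
For $\phi=0$ no invertibility is needed, and we have for all $\ka\in\C$
\begin{equation}\label{finitegen}
\E(1-\ka^2)^{\hat D}=\det\hat\gcal=\det(1-\ka^2\hat\bC^*\hat\bC).
\end{equation}

\subsection{Step 2: Convergence of the kernel}

\begin{lem}\label{lem:conv}
As $T\to\infty$, $\hat S_g(\tau,x)\to S_g(\tau,x)$ in $\hcal$, locally uniformly in $(\tau,x)$. Moreover $\hat\bC\to\bC_\sg$ in Hilbert--Schmidt norm.
\end{lem}

\begin{proof}
Write $n=n_g$, $a=\hat a_g$ and $z=\frac\sg2+(-1)^gx$, so that $n=T^3/a^2$. The variable $\xi$ in \eqref{herm} is
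\begin{equation}\label{xi}
\xi=2\sqrt n+T^{-1/2}\big(z+\tau^2/a+o(1)\big).
\end{equation}
For bounded $u$ we have $2\sqrt i=2\sqrt n-T^{-1/2}(u+o(1))$, and
\begin{equation}\label{expo}
\Big(\frac{T-\tau}{T+\tau}\Big)^{\frac{2i+1}4}e^{\frac{\tau\xi^2}{4T}}=\exp\Big(\frac{\tau(z+u)}a+\frac{2\tau^3}{3a^2}+o(1)\Big).
\end{equation}
The Plancherel--Rotach formula states that $i^{1/12}h_i(2\sqrt i+si^{-1/6})\to\Ai(s)$ locally uniformly \cite[Section 3.7]{AGZ}. Comparing with \eqref{Aia}, we get $\hat S_g\to S_g$ locally uniformly in $(\tau,x,u)$.

To control large $u$, note that the left-hand side of \eqref{expo} is at most $Ce^{Cu}$ for all $u\ge0$. So there is a constant $\beta>0$ such that, with $\delta=\beta/T$,
\[
\int_0^\infty e^u\,\hat S_g(\tau,x)(u)^2\,du\le\frac C{\sqrt T}\sum_{i\ge0}e^{(n-i)\delta}h_i(\xi)^2
=\frac{C\exp\big(n\delta-\frac12\xi^2\tanh\frac\delta2\big)}{\sqrt{2\pi T(1-e^{-2\delta})}} .
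\]
The equality is Mehler's formula. The right-hand side is bounded, because $\frac12\xi^2=2n+O(T)$ by \eqref{xi}, and $n\delta^3=O(1)$. This proves the first claim.

Define $V_g$ from $S_g$ as $\hat V_g$ was defined from $\hat S_g$. Convolution with $\Ai_a(0,\cdot)$ is the unitary Fourier multiplier $e^{ia\omega^3/3}$. Hence $V_g$ is an isometry, and $V_1^*V_2=\bC_\sg$ because $a_1+a_2=1$. By the first claim $\hat V_gf\to V_gf$ locally uniformly. Since $\|\hat V_gf\|\le\|f\|=\|V_gf\|$, the convergence also holds in $L^2(\R)$. So $\hat\bC\to\bC_\sg$ in the weak operator topology.

By \eqref{finitegen}, $\|\hat\bC\|_{\mathrm{HS}}^2=\E\hat D$. By Theorem \ref{thm:finite}(a), this is the expected number of singular values above $\sqrt{n_1}+\sqrt{n_2}+\sg/(2\sqrt T)$. The trace norm convergence in (ii) shows that it tends to $\operatorname{Tr}\bC_\sg^2=\|\bC_\sg\|_{\mathrm{HS}}^2$. Weak convergence together with convergence of the Hilbert--Schmidt norms gives the second claim.
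\end{proof}

By Lemma \ref{lem:conv}, $\det\hat\gcal\to F(\sg;\ka)$. Also $\hat\gcal$ is invertible for large $T$, and $\hat\gcal^{-1}\to\gcal^{-1}$ in norm. By \eqref{LS}, $\hat\bL\to\bL$ locally uniformly. Hadamard's inequality then lets us pass to the limit in the Fredholm series, so the right-hand side of \eqref{finiteLap} tends to $F(\sg;\ka)\det(1+\phi\mathbf K)$.

\subsection{Step 3: Convergence of the expectation}

By Theorem \ref{thm:Airy}, almost surely no $\La_k(A,B)$ equals $\sg$, and $D_\sg(A,B)$ is finite. Almost surely $A_i(\tau_l)$ and $B_i(\tau_l)$ tend to $-\infty$ as $i\to\infty$. Since the curves are ordered and $\phi$ has compact support, $\Pi$ is continuous at such a pair of ensembles. Therefore \eqref{joint} gives
\[
(\hat D,\hat\Pi)\Longrightarrow(D_\sg(A,B),\Pi).
\]
We have $0\le\hat\Pi\le1$. For every $z\ge1$, \eqref{finitegen} gives $\E z^{\hat D}\le\exp\big((z-1)\|\hat\bC\|_{\mathrm{HS}}^2\big)$, which is bounded. So the variables $(1-\ka^2)^{\hat D}\hat\Pi$ are uniformly integrable, and the left-hand side of \eqref{finiteLap} tends to $\E[(1-\ka^2)^{D_\sg(A,B)}\Pi]$. Dividing by $F(\sg;\ka)$ gives \eqref{Laplace}. \qed

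\begin{thebibliography}{99}
\small
\bibitem{AS} M. J. Ablowitz and H. Segur, Asymptotic solutions of the Korteweg--de Vries equation, \emph{Stud. Appl. Math.} 57 (1977).
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
\bibitem{BLS} J. Baik, K. Liechty and G. Schehr, On the joint distribution of the maximum and its position of the Airy$_2$ process minus a parabola, \emph{J. Math. Phys.} 53 (2012).
\bibitem{BL} J. Baik and Z. Liu, Discrete Toeplitz/Hankel determinants and the width of nonintersecting processes, \emph{Int. Math. Res. Not.} (2014).
\bibitem{dB} N. G. de Bruijn, On some multiple integrals involving determinants, \emph{J. Indian Math. Soc.} 19 (1955).
\bibitem{CH} I. Corwin and A. Hammond, Brownian Gibbs property for Airy line ensembles, \emph{Invent. Math.} 195 (2014).
\bibitem{DZ} D. Dauvergne and L. Zhang, Disjoint optimizers and the directed landscape, arXiv:2102.00954.
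\bibitem{Del} S. Delvaux, The tacnode kernel: equality of Riemann--Hilbert and Airy resolvent formulas, arXiv:1211.4845.
\bibitem{DKZ} S. Delvaux, A. B. J. Kuijlaars and L. Zhang, Critical behavior of nonintersecting Brownian motions at a tacnode, \emph{Comm. Pure Appl. Math.} 64 (2011).
\bibitem{Dieng} M. Dieng, Distribution functions for edge eigenvalues in orthogonal and symplectic ensembles: Painlev\'e representations II, arXiv:math/0506586.
\bibitem{Dub} J. Dub\'edat, Double dimers, conformal loop ensembles and isomonodromic deformations, \emph{J. Eur. Math. Soc.} 21 (2019).
\bibitem{DG} M. Duits and D. Geudens, A critical phenomenon in the two-matrix model in the quartic/quadratic case, \emph{Duke Math. J.} 162 (2013).
\bibitem{FV} P. L. Ferrari and B. Vet\H{o}, Non-colliding Brownian bridges and the asymmetric tacnode process, \emph{Electron. J. Probab.} 17 (2012).
\bibitem{FN} H. Flaschka and A. C. Newell, Monodromy- and spectrum-preserving deformations I, \emph{Comm. Math. Phys.} 76 (1980).
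\bibitem{FIKN} A. S. Fokas, A. R. Its, A. A. Kapaev and V. Yu. Novokshenov, \emph{Painlev\'e Transcendents: The Riemann--Hilbert Approach}, American Mathematical Society, 2006.
\bibitem{FR} P. J. Forrester and E. M. Rains, Interrelationships between orthogonal, unitary and symplectic matrix ensembles, in \emph{Random Matrix Models and Their Applications}, MSRI Publ. 40, 2001.
\bibitem{FK} M. Fulmek and M. Kleber, Bijective proofs for Schur function identities which imply Dodgson's condensation formula and Pl\"ucker relations, \emph{Electron. J. Combin.} 8 (2001).
\bibitem{Joh03} K. Johansson, Discrete polynuclear growth and determinantal processes, \emph{Comm. Math. Phys.} 242 (2003).
\bibitem{Joh13} K. Johansson, Non-colliding Brownian motions and the extended tacnode process, \emph{Comm. Math. Phys.} 319 (2013).
\bibitem{Ken} R. Kenyon, Conformal invariance of loops in the double-dimer model, \emph{Comm. Math. Phys.} 326 (2014).
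\bibitem{KW} R. W. Kenyon and D. B. Wilson, Double-dimer pairings and skew Young diagrams, \emph{Electron. J. Combin.} 18 (2011).
\bibitem{LW} K. Liechty and D. Wang, Two Lax systems for the Painlev\'e II equation, and two related kernels in random matrix theory, arXiv:1601.01603.
\bibitem{LRR} M. Lis, L. Rey and K. Ryan, Conformally invariant boundary arcs in double dimers, arXiv:2409.18015.
\bibitem{NR} G. B. Nguyen and D. Remenik, Non-intersecting Brownian bridges and the Laguerre Orthogonal Ensemble, arXiv:1505.01708.
\bibitem{RS} B. Rhoades and M. Skandera, Temperley--Lieb immanants, \emph{Ann. Comb.} 9 (2005).
\bibitem{Sosh} A. Soshnikov, A note on universality of the distribution of the largest eigenvalues in certain sample covariance matrices, \emph{J. Stat. Phys.} 108 (2002).
\bibitem{TW} C. A. Tracy and H. Widom, Level-spacing distributions and the Airy kernel, \emph{Comm. Math. Phys.} 159 (1994).
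\bibitem{Xu} T. Xu, Moment generating function of the tacnode process, arXiv:2606.17771.
\end{thebibliography}

\end{document}
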